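# Bayes-Optimal Policies Attain the Graves–Lai Bound in Structured Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frequentist regret of the policy that exactly maximizes Bayesian expected reward over $n$ rounds, in parametric problems where one action can carry information about others. At every regular parameter $\theta$ we prove that its regret is $c(\theta)\log n+O((\log n)^{1-\varepsilon})$ for some $\varepsilon>0$, where $c(\theta)$ is the Graves–Lai constant. The result applies to linear and logistic bandits and to episodic Markov decision processes, with a compact parameter set and any positive Lipschitz prior density.

## 1 Introduction

Sequential decision making under uncertainty has two classical solution concepts. The Bayesian one places a prior on the unknown parameter and obtains the best policy for $n$ rounds by dynamic programming over posteriors [2, 3, 8]. The frequentist one judges a policy by its regret at each fixed parameter. Lai and Robbins [15] found the best achievable growth of this regret for independent arms. Graves and Lai [9], following Agrawal et al. [1], treated general parametric models. The answer is $c(\theta)\log n$, where $c(\theta)$ is the lowest price of the information needed to rule out all rival parameters.

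The general problem is qualitatively different from that of independent arms. In a linear bandit or a Markov decision process (MDP), the cheapest way to learn about a promising action may be to play another that is already known to be poor. Lattimore and Szepesvári [17] showed that optimism and Thompson sampling can therefore miss $c(\theta)$ by an arbitrarily large factor. Policies that attain the constant have been designed for that purpose, typically around the optimization problem that defines it [6, 7, 9, 12, 17, 18, 19].

The exact Bayesian solution has no such design and no tuning parameter beyond the prior and the horizon. Does it nevertheless attain the Graves–Lai constant? The strongest published frequentist regret guarantee for it that we know is due to Lattimore [16], who obtains logarithmic regret, up to a constant factor, for two independent Gaussian arms. Kaufmann [10] obtains the Lai–Robbins constant for Bayesian index policies, which differ from the exact solution and also concern independent arms. A positive answer cannot be taken for granted: in best-arm identification, Komiyama [13] shows that the exact Bayesian solution misses the optimal frequentist rate.

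The main difficulty is that Bayes optimality controls only an average over parameters. Already for independent arms, this average has order $(\log n)^2$ and is dominated by near ties [14], so it barely registers an excess of order $\log n$ on a small set. Moreover, the policy plays the best action almost $n$ times. The likelihood ratio between a fixed parameter and the Bayesian mixture is then polynomial in $n$ [5], which is too large for a direct change of measure to preserve the leading constant.

Our approach has two parts. First, we compare the policy with competitors that run a short experiment and then either commit to an action or return to the policy. This bounds, after each history, the expected amount of exploration that will be wasted. Second, we show that over most of the horizon each exploratory action has a very small action gap in an auxiliary stopping problem, in which the observation law of the best action is known. The observations of that action can then be removed from the change of measure, and the remaining likelihood ratio is small enough.

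We prove polylogarithmic regret at every interior parameter with a unique optimal action. Under a nondegeneracy condition we obtain the exact Graves–Lai constant, and we show that the policy's exploration converges to the set of optimal Graves–Lai allocations. The prior may make the actions dependent, and ties in the dynamic program may be broken arbitrarily. The competitors in our proof use the explore, test and commit pattern of [7, 9, 17]. Their effect is converted into tail bounds by an argument going back to Khas'minskii [11].

We then verify the assumptions for generalized linear bandits and episodic MDPs. For MDPs the result concerns the fully Bayes-adaptive policy, which may react to observations within an episode. Appendix A contains all proofs.

## 2 Preliminaries

There are finitely many actions $a\in\{1,\dots,K\}$. The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. Playing $a$ has expected reward $\mu_a(\theta)$ and produces an independent vector observation $Y$ with density
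$$p_a(y\mid\theta)=\exp\big(\langle\eta_a(\theta),y\rangle-\psi_a(\theta)\big)$$
with respect to a base measure that may depend on $a$. Let $m_a(\theta)$ be the mean of $Y$, and let $D_a(\theta,\theta')$ be the Kullback–Leibler divergence between its laws under $\theta$ and $\theta'$. We assume the following.

- **(A1)** The function $\log p_a(y\mid\cdot)$ is concave for almost every $y$, and $Y-m_a(\theta)$ is sub-Gaussian, uniformly in $\theta$.
- **(A2)** There are orthogonal projections $M_a$ with $\sum_aM_a$ invertible, and constants $c,C>0$, such that
$$|m_a(\theta)-m_a(\theta')|\ge c|M_a(\theta-\theta')|,\qquad |\eta_a(\theta)-\eta_a(\theta')|\le C|M_a(\theta-\theta')|.$$
- **(A3)** We have $\mu_a=g\circ f_a$, where the $f_a$ are polynomials and $g$ is increasing and bi-Lipschitz on an interval containing their ranges.
- **(A4)** The prior $\Pi$ has a positive Lipschitz density $\varpi$ on $\Theta$.

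Thus action $a$ reveals information about $M_a\theta$. Put $\Delta_a(\theta)=\max_b\mu_b(\theta)-\mu_a(\theta)$. A policy that plays $A_1,\dots,A_n$ has regret
$$R_n(\theta)=\mathbb E_\theta\sum_{t=1}^n\Delta_{A_t}(\theta).$$
It is *Bayes-optimal* for horizon $n$ if, after every history, it minimizes the posterior expected remaining regret. Such policies are obtained by backward induction. We take them to be deterministic. Our bounds are uniform over tie-breaking rules, so they also cover random tie-breaking.

Fix $\theta^*$ with a unique optimal action, labelled $1$, and write $\Delta_a^*=\Delta_a(\theta^*)$. Plays of actions $a\ne1$ are called *exploratory*. Define
$$F=\{\theta\in\Theta:M_1\theta=M_1\theta^*\},\qquad \gamma(\theta)=\mu_1(\theta)-\max_{a\ne1}\mu_a(\theta).$$
The set $F$ consists of the parameters that action 1 cannot distinguish from $\theta^*$. The information in an allocation $\alpha=(\alpha_a)_{a\ne1}\ge0$ is
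$$I(\alpha)=\inf_{\theta\in F:\ \gamma(\theta)<0}\ \sum_{a\ne1}\alpha_aD_a(\theta^*,\theta),$$
with $\inf\emptyset=\infty$. The Graves–Lai constant is
$$c(\theta^*)=\min\{\langle\alpha,\Delta^*\rangle:\ \alpha\ge0,\ I(\alpha)\ge1\}.\tag{1}$$

## 3 Frequentist Regret of Bayes-Optimal Policies

In this section we state our results for an arbitrary sequence of Bayes-optimal policies, one for each horizon, under (A1)–(A4). The first result needs no further assumption on the model.

**Theorem 3.1.** *Let $\theta^*$ be an interior point of $\Theta$ with a unique optimal action, and let $X_n$ be the number of exploratory plays. There is $b\ge2$ such that, for all large $n$,*
$$\mathbb E_{\theta^*}\big[X_n;\ X_n>(\log n)^b\big]\le1.$$
*In particular, $R_n(\theta^*)=O((\log n)^b)$.*

The function $c(\cdot)$ can jump where a rival action is on the verge of becoming possible. The following definition excludes such points.

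**Definition 3.1.** An interior point $\theta^*$ with a unique optimal action is *regular* if:

- **(R1)** no two actions have the same mean throughout $F$;
- **(R2)** for some $c>0$ and all small $s>0$, every $\theta\in F$ with $\gamma(\theta)\le cs$ lies within distance $s$ of some $\theta'\in F$ with $\gamma(\theta')\le-cs$.

Our main result determines the regret at every regular parameter.

**Theorem 3.2.** *If $\theta^*$ is regular, then for some $\varepsilon>0$,*
$$R_n(\theta^*)=c(\theta^*)\log n+O\big((\log n)^{1-\varepsilon}\big).$$
*Furthermore, let $N$ be the vector of exploratory counts after $n$ rounds. The distance from $N/\log n$ to the set of minimizers of (1) tends to zero in probability under $\theta^*$.*

The prior therefore has no effect on the leading term. The minimizer of (1) need not be unique, and it need not use every action. The exponent $\varepsilon$ and the implied constant depend on the instance, so the theorem is not a worst-case bound.

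## 4 Applications

### 4.1 Generalized Linear Bandits

Let $x_1,\dots,x_K$ span $\mathbb R^d$. The reward of action $a$ is either unit-variance Gaussian with mean $\langle x_a,\theta\rangle$, or Bernoulli with log-odds $\langle x_a,\theta\rangle$.

**Proposition 4.1.** *These models satisfy (A1)–(A3). If for every $a\ne b$ some $\theta\in\Theta$ has $\langle x_a-x_b,\theta\rangle>0$, then every interior parameter outside a finite union of hyperplanes is regular.*

As an illustration, take the Gaussian example of [17], with $x_1=(1,0)$, $x_2=(0,1)$, $x_3=(1-\tau,2\tau)$ and $\theta^*=(1,0)$. Let $\Theta=[-2,2]^2$ and $0<\tau<1/4$. Problem (1) minimizes $\alpha_2+\tau\alpha_3$ subject to $\alpha_2/8+\tau^2\alpha_3/2\ge1$, and its solution is $(8,0)$. About $2\log n$ plays would suffice to reject action 2. The Bayes-optimal policy plays it about $8\log n$ times, because this is the cheapest way to reject action 3.

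### 4.2 Episodic Markov Decision Processes

The states are arranged in finitely many finite layers. Each episode starts at a fixed state and moves down one layer per step. Every state–control pair has an unknown Bernoulli reward with mean in $[p_0,1-p_0]$. Outside the last layer, it also has an unknown transition vector with entries at least $p_0$. Here $p_0>0$ is small and fixed, and $\Theta$ is the product of these sets.

A round is an episode. An action is a deterministic strategy that chooses controls from the part of the episode observed so far. Strategies that generate the same trajectories are identified.

**Proposition 4.2.** *This model satisfies (A1)–(A3), and Lebesgue-almost every parameter is regular.*

Theorem 3.2 thus applies to the optimal policy of the Bayes-adaptive MDP, for example with Beta and Dirichlet priors restricted to $\Theta$.

## 5 Conclusions

Exact Bayesian optimization attains the Graves–Lai constant, and selects an asymptotically optimal allocation, at every regular parameter of a broad class of structured models. The proof uses Bayes optimality only through one comparison inequality, Lemma A.3. It does not cover noncompact parameter sets, infinitely many actions, or transition priors that extend to the boundary of the simplex. At irregular interior parameters with a unique optimal action, it gives only the bound of Theorem 3.1.

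## A Proofs of Theoretical Results

### A.1 Notation and Basic Estimates

Throughout, $\pi$ is Bayes-optimal, $n$ is large and $L=\log n$. Positive constants $c,C$ depend only on the model, the prior and $\theta^*$, and may change between lines. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(L^{-j})$ for every $j$, uniformly over the policies and histories concerned.

We write $\mathbb P_*$ for the law under $\theta^*$, $\rho_t$ for the posterior after $t$ rounds, and $\rho(\xi)=\int\xi\,d\rho$. Let $\Gamma(\theta)$ be the largest mean minus the second largest, and put
$$\chi_\delta=\mathbf 1\{\Gamma\ge\delta\},\qquad \delta_0=\min\{1,\gamma(\theta^*)/2\}.$$
Note that $\Gamma=\gamma$ where $\gamma>0$, and $\Delta_1\ge\Gamma$ where $\gamma<0$.

**Divergences and estimation.** We have
$$D_a(\theta,\theta')=\log\mathbb E_\theta\exp\langle\eta_a(\theta')-\eta_a(\theta),Y-m_a(\theta)\rangle.$$
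Sub-Gaussianity bounds this above by $C|\eta_a(\theta)-\eta_a(\theta')|^2$. Through the Donsker–Varadhan inequality, it also bounds it below by $c|m_a(\theta)-m_a(\theta')|^2$. Hence
$$D_a(\theta,\theta')\asymp|m_a(\theta)-m_a(\theta')|^2\asymp|M_a(\theta-\theta')|^2.\tag{2}$$
Also, $D_a(\theta^*,\cdot)$ is Lipschitz, as is seen by averaging the identity
$$\log\frac{p_a(y\mid\theta')}{p_a(y\mid\theta)}=\langle\eta_a(\theta')-\eta_a(\theta),y-m_a(\theta)\rangle-D_a(\theta,\theta').\tag{3}$$

For $\delta\in(0,1]$, play every action $\lceil CL/\delta^2\rceil$ times and fit $\hat\theta\in\Theta$ to the empirical means. By (2), under every $\theta$ we have $\max_a|\mu_a(\hat\theta)-\mu_a(\theta)|<\delta/4$ with probability at least $1-n^{-2}$. We call this a *$\delta$-survey*. Its regret is at most $B_\delta:=C_0L/\delta^2$ for a fixed large $C_0$.

**Likelihoods.** For a history, let $N_a$ count the plays of $a$, and let $S_a$ be the sum of $Y-m_a(\theta^*)$ over those plays. The log-likelihood ratio against $\theta^*$ is
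$$\ell(\theta)=\sum_a\langle\eta_a(\theta)-\eta_a(\theta^*),S_a\rangle-J(\theta),\qquad J(\theta)=\sum_aN_aD_a(\theta^*,\theta).$$
We write $\ell_t$ to indicate the time. We write $\ell_y$ and $J_y$ for the same expressions using only the exploratory data $y$.

Call a history *$v$-balanced* if $|S_a|^2\le vN_a$ for all $a$ at all its prefixes. Doob's inequality on dyadic blocks gives
$$\mathbb P_*(\text{the history is not $v$-balanced})\le CLe^{-cv}.\tag{4}$$
On $v$-balanced histories, (2) and Cauchy–Schwarz give
$$-Cv-2J\le\ell\le Cv-J/2,\tag{5}$$
and likewise for $\ell_y$ and $J_y$.

The next lemma is a form of Khas'minskii's argument [11].

**Lemma A.1.** *Let $G_t$ be a nondecreasing adapted process on a finite time interval, starting at zero. Suppose that its increments and its conditional expected remaining increase are always at most $\beta$. Then it reaches $3j\beta$ with probability at most $2^{-j}$, for each integer $j\ge0$.*

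*Proof.* On first reaching $3j\beta$, the process is at most $(3j+1)\beta$. By Markov's inequality, it gains a further $2\beta$ with conditional probability at most $1/2$. ∎

**Lemma A.2.**

*(a) Let $v\ge2$, $H\ge3$ and $x\ge0$. With $\mathbb P_*$-probability at least $1-C(v\log H)^Ce^{-x}$, every $v$-balanced prefix with all counts at most $H$ has $\max_\Theta\ell\le x$. The same holds for $\ell_y$, with only the exploratory counts restricted.*

*(b) For $s\in(0,1]$,*
$$\rho_t\big(\theta^*+s(\Theta-\theta^*)\big)\ge cs^d\exp\big(-(1-s)\max\ell_t\big).$$

*Proof.* (a) Put $\|h\|_N^2=\sum_aN_a|M_ah|^2$. By (3),
$$|\ell(\theta')-\ell(\theta)|\le C\|\theta'-\theta\|_N\big(\sqrt v+\|\theta-\theta^*\|_N+\|\theta'-\theta\|_N\big).$$
By (5), a maximizer has $\|\theta-\theta^*\|_N\le C\sqrt v$. Divide the count vectors into at most $(2+\log_2H)^K$ dyadic blocks. The seminorms within a block are equivalent. Each block therefore has a deterministic $c/\sqrt v$-net of the possible maximizers, with at most $(Cv)^d$ points, on which $\ell$ comes within 1 of its maximum. Apply Ville's inequality to the martingale $e^{\ell_t(\theta)}$ at each net point. The proof for $\ell_y$ is identical.

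(b) Concavity and $\ell(\theta^*)=0$ give
$$\ell(\theta^*+s(\theta-\theta^*))\ge s\ell(\theta)\ge\ell(\theta)-(1-s)\max\ell.$$
Exponentiate and integrate, using that $\varpi$ is bounded above and below. ∎

**Comparison with competitors.** A *trial* starts from a given history, makes some plays, and almost surely ends with one of three decisions: *commit*, *abort* or *resume*. For $\theta\sim\rho$, let $\mathrm{cost}_\rho$ be the expected regret of its plays, and put
$$\mathrm{err}_\rho=n\,\mathbb E[\Delta_1(\theta);\text{commit}],\qquad \mathrm{ab}_\rho=\mathbb P(\text{abort}).$$

**Lemma A.3.** *Consider a history with posterior $\rho$. Let $R(\theta)$ be the expected remaining regret of $\pi$ under $\theta$, and let $\omega(\theta)$ be the probability that a given trial does not resume. For $\delta\in(0,1]$,*
$$\rho(\chi_\delta\,\omega R)\le\mathrm{cost}_\rho+\mathrm{err}_\rho+B_\delta\,\mathrm{ab}_\rho+C/n.$$

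*Proof.* Define a competitor that runs the trial and then acts as follows.

- On commit, it always plays action 1.
- On resume, it runs $\pi$ from the original history, discarding the intervening data.
- On abort, it runs a $\delta$-survey. If $\Gamma(\hat\theta)\ge\delta/2$, it always plays the best action of $\hat\theta$. Otherwise it resumes.

An accurate survey can select only an optimal action, and it does select one when $\Gamma(\theta)\ge\delta$. Cutting any stage short at the horizon can only lower the regret. The competitor's posterior expected regret is thus at most the right side of the claim plus $\rho((1-\chi_\delta\omega)R)$. By optimality of $\pi$, it is at least $\rho(R)$. ∎

The trial that aborts at once gives $\rho(\chi_\delta R)\le B_\delta+1$. Lemma A.1 therefore applies to
$$G_t^\delta=\sum_{k<t}\rho_k(\chi_\delta\Delta_{A_{k+1}}).$$
Under the Bayesian law, conditionally on any history of length $t$,
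$$\mathbb P(G_n^\delta-G_t^\delta>L^5/\delta^2)\le2^{-L^3}.\tag{6}$$
On $L^2$-balanced histories, integrating (5) over a ball of radius $n^{-1/2}$ gives $\int e^{\ell_n}d\Pi\ge e^{-CL^2}$. A change of measure and (4) yield
$$\mathbb P_*(G_n^\delta>L^5/\delta^2)\le e^{CL^2}2^{-L^3}+CLe^{-cL^2}\le n^{-2}.\tag{7}$$

### A.2 Proof of Theorem 3.1

Fix $s\in(0,1)$ such that $\gamma\ge\delta_0$ on $\Theta_s=\theta^*+s(\Theta-\theta^*)$. An exploratory play after time $t$ increases $G^{\delta_0}$ by at least $\delta_0\rho_t(\Theta_s)$. By (7) and Lemma A.2(b), with probability at least $1-n^{-2}$,
$$X_n\le CL^5\exp\Big((1-s)\max_{t,\theta}\ell_t(\theta)\Big).$$
Apply (4) and Lemma A.2(a) with $v=L^2$ and $H=n$. For $x\ge1$ we obtain
$$\mathbb P_*(X_n>x)\le L^Cx^{-1/(1-s)}+2n^{-2}.$$
Since $X_n\le n$, integration gives $\mathbb E_*[X_n;X_n>L^b]\le CL^{C-bs/(1-s)}+C/n$. This is at most 1 for a large fixed $b$. ∎

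### A.3 Proof of Theorem 3.2

Fix $b$ from Theorem 3.1, and put
$$u=(\log L)^2,\qquad T=\lceil e^{u^2}\rceil,\qquad T'=\lceil n/T\rceil.$$
Note that $e^{-cu}$ is negligible. We call $[0,T)$, $[T,T')$ and $[T',n)$ the *early*, *middle* and *final* phases.

#### Step 1: Geometry

Let $\varphi^*=M_1\theta^*$ and $F_\varphi=\{\theta\in\Theta:M_1\theta=\varphi\}$. Integrals over these fibers use Lebesgue measure on their affine spans, or counting measure if they are points. For $\varphi$ near $\varphi^*$, convexity shows that a small ball of radius $s$ centered in $F_\varphi$ meets $F_\varphi$ in volume at least $cs^d$.

Nearby fibers are related by a *transport map*. Choose $s_*>0$ such that the ball of radius $2s_*$ about $\theta^*$ lies in $\Theta$. For distinct $\varphi,\varphi'$ near $\varphi^*$, put $\lambda=|\varphi-\varphi'|/s_*$. The map
$$\theta\mapsto(1-\lambda)\theta+\lambda\big(\theta^*+\varphi-\varphi^*+(\varphi'-\varphi)/\lambda\big)$$
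sends $F_\varphi$ injectively into $F_{\varphi'}$. It moves points by at most $C|\varphi-\varphi'|$, and its Jacobian is at least $1-C|\varphi-\varphi'|$.

**Lemma A.4.** *There is $q\ge2$ such that, for all small $s>0$:*

*(a) $\operatorname{vol}\{\theta\in F:\Gamma(\theta)\le s^q\}\le s^{d+1}$;*

*(b) every $\theta\in F$ with $\gamma(\theta)\le s^2$ lies within $s$ of some $\theta'\in F$ with $\gamma(\theta')<0$ and $\Gamma(\theta')\ge s^q$.*

*Proof.* By (R1), the polynomial $P=\prod_{a<a'}(f_a-f_{a'})$ is not identically zero on $F$. Also $|P|\le C\Gamma$. The Remez inequality [4] implies that a nonzero polynomial of degree at most $k$ on a convex body satisfies $\operatorname{vol}\{|P|\le x\}\le Cx^{1/k}$. This gives (a).

For (b), condition (R2) gives a point within $s/2$ at which $\gamma\le-cs$. Thus $\gamma<0$ on a surrounding subset of $F$ of volume at least $c's^d$, lying within $s$ of $\theta$. By (a), this subset contains a point with $\Gamma\ge s^q$. ∎

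Suppose that $\xi>0$ has a $\Lambda$-Lipschitz logarithm, with $\Lambda$ large. Apply (b) with $s=1/\Lambda$, and integrate over the ball of radius $cs^q$ about $\theta'$. This gives
$$\sup\{\xi(\theta):\theta\in F,\ \gamma(\theta)\le\Lambda^{-2}\}\le\Lambda^C\int_F\xi\Delta_1.\tag{8}$$

#### Step 2: Insensitivity to observations of the best action

Given a history with exploratory data $y$, and given $M_1\theta=\varphi$, the posterior is the law $\rho_{\varphi,y}$ on $F_\varphi$ with density proportional to $\varpi e^{\ell_y}$. Write $\nu_y=\rho_{\varphi^*,y}$.

A *rule* is a possibly randomized trial that never plays action 1 and never resumes. Let $\mathrm{err}^\delta$ denote $\mathrm{err}$ with $\Delta_1$ replaced by $\chi_\delta\Delta_1$.

**Lemma A.5.** *Let $y$ be $u$-balanced with at most $L^b$ plays, and let $|\varphi-\varphi^*|\le T^{-1/3}$. Put $\rho=\rho_{\varphi,y}$ and $\nu=\nu_y$.*

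*(a) If $E^+$ is the $CT^{-1/3}$-neighborhood of a set $E$, then $\rho(E)\le2\nu(E^+)$ and $\nu(E)\le2\rho(E^+)$.*

*(b) Fix $i,j\ge1$. For every rule making at most $L^j$ plays, the costs and abort probabilities under $\rho$ and $\nu$ differ negligibly, and*
$$\mathrm{err}_\rho\le(1+\mathrm{neg})\,\mathrm{err}_\nu+\mathrm{neg},\qquad \mathrm{err}^\delta_\rho\ge(1-L^{-i})\,\mathrm{err}_\nu-\mathrm{neg}.$$
*Here $\delta=L^{-k}$ for any sufficiently large fixed $k$, depending on $i$ and $j$.*

*Proof.* Let $\log\xi$ have Lipschitz constant $\Lambda$, a fixed power of $L$. Transport in either direction changes $\xi$ and volume by factors $1+\mathrm{neg}$. Consequently,
$$\int_{F_\varphi}\xi=(1+\mathrm{neg})\int_F\xi,\qquad \int_{F_\varphi}\xi\Delta_a=\int_F\xi\Delta_a+\mathrm{neg}\cdot\int_F\xi.$$
The logarithm of $\varpi e^{\ell_y}$ is $L^{b+1}$-Lipschitz, so transport also gives (a).

Transport from $F_\varphi$ sends $\{\Delta_1>0\}$ into $\{\gamma\le\Lambda^{-2}\}$ and changes $\Delta_1$ negligibly. By (8),
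$$\int_{F_\varphi}\xi\Delta_1\le(1+\mathrm{neg})\int_F\xi\Delta_1.$$
On $\{\Gamma\ge2\delta\}$, the function $\Delta_1$ is either zero or at least $2\delta$. Transport in the other direction therefore gives
$$\int_{F_\varphi}\xi\chi_\delta\Delta_1\ge(1-\mathrm{neg})\int_F\xi\chi_{2\delta}\Delta_1.$$
By (8), inserting $\chi_{2\delta}$ loses at most a fraction $C\Lambda^C\operatorname{vol}\{\theta\in F:\Gamma<2\delta\}$ of $\int_F\xi\Delta_1$. Lemma A.4(a) makes this smaller than $L^{-i-1}$ for large $k$.

For (b), discard continuations containing a new observation of norm greater than $L$. Their probability is at most $CL^je^{-cL^2}$ under every parameter, so their contribution to each quantity is negligible. For any remaining extension $y'$ of $y$, the function $\xi=\varpi e^{\ell_{y'}}$ has an $L^{b+j+2}$-Lipschitz logarithm. Apply the displayed comparisons, divide by the normalizing constants for $y$, and integrate over continuations. ∎

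Let $\delta_1$ be given by Lemma A.5(b) for $i=j=1$, and put $\delta_2=\tfrac12L^{-2b-2}$. Call a history of length $t$ *typical* if it is $u$-balanced, has $X_t\le L^b$ exploratory plays, and satisfies $G_t^{\delta_1}\le L^5/\delta_1^2$. Prefixes of typical histories are typical.

**Lemma A.6.** *For a typical history of length $t\ge T$ with exploratory data $y$:*

*(a) $\rho_t(|M_1\theta-\varphi^*|>T^{-1/3})\le n^{-3}$;*

*(b) some prefix $y_0$ of $y$ has $\nu_{y_0}(\Delta_1)\le L^C/t$;*

*(c) both $\nu_y(\gamma<\delta_2)$ and $\rho_t(\gamma<\delta_2)$ are negligible.*

*Proof.* By (5), the probability in (a) is at most $Ct^{d/2}\exp(Cu-ctT^{-2/3})$. This is at most $n^{-3}$ even for $t\ge T/2$.

Action 1 is played in at least $t/3$ rounds of $[t/2,t)$. The bound on $G^{\delta_1}$ thus gives a time $t_0$ in that interval with $\rho_{t_0}(\chi_{\delta_1}\Delta_1)\le L^C/t$. Apply (a) at $t_0$, and Lemma A.5(b) to the rule that commits at once. This proves (b).

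By (5), the integral $\int_F\varpi e^{\ell_{y'}}$ lies between $e^{-Cu}$ and $e^{Cu}$ for each prefix $y'$. Hence (b) and (8) give $\ell_{y_0}\le-u^2+Cu$ on $F\cap\{\gamma\le2\delta_2\}$. By (5), $J_y\ge J_{y_0}\ge u^2/3$ on that set. Applying (5) again gives
$$\nu_y(\gamma\le2\delta_2)\le e^{Cu-u^2/6}.$$
Part (a) and Lemma A.5(a) transfer this bound to $\rho_t$. ∎

#### Step 3: Action gaps in a stopping problem

Put $H=\lceil L^b+2L^5/\delta_2^3\rceil+1$. From a typical history with $t\ge T$, under the Bayesian law,
$$\mathbb P(X_n\ge H)=\mathrm{neg}.\tag{9}$$
Indeed, Lemma A.6(c) and Doob's inequality show that the posterior probability of $\{\gamma<\delta_2\}$ stays below $1/2$, except with negligible probability. While it does, each exploratory play increases $G^{\delta_2}$ by at least $\delta_2/2$. Now use (6).

Fix $i$ with $L^{-i}B_{\delta_2}\le L^{-b-1}$. Fix $\delta\le\delta_2/L$ as in Lemma A.5(b), for this $i$ and rules of length $H$. Define the *loss* of a rule started at $y$ to be
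$$\mathrm{cost}_{\nu_y}+\mathrm{err}_{\nu_y}+B_\delta\,\mathrm{ab}_{\nu_y}.$$
Let $U(y)$ be the infimum of this loss. It is the decreasing limit of the optimal losses for rules of bounded length. For $a\ne1$, put
$$Q(y,a)=\nu_y(\Delta_a)+\mathbb E_{\nu_y}U\big(y,(a,Y)\big).$$
Every rule that starts by playing $a$ has loss at least $Q(y,a)$.

**Lemma A.7.** *At a typical history in the middle phase, $U(y)\le B_{\delta_2}+1$. If $\pi$ next plays $a\ne1$, then*
$$Q(y,a)-U(y)\le L^{-b}.$$

*Proof.* Under $\nu_y$, observations of action 1 can be simulated. Run a $\delta_2$-survey, commit if $\gamma(\hat\theta)\ge\delta_2/2$, and abort otherwise. By Lemma A.6(c), the loss is at most $B_{\delta_2}+1$.

Next we show that
$$\rho_t(\chi_\delta R)\le U(y)+\mathrm{neg}.\tag{10}$$
Take an optimal bounded-length rule whose loss is within $1/n$ of $U(y)$. Its expected remaining cost never exceeds $B_\delta$, since aborting is always allowed. By Lemma A.1 and the argument for (9), it makes at most $2L^5/(\delta^2\delta_2)$ plays, except with negligible probability. Aborting at that length changes its loss negligibly. By Lemmas A.5(b) and A.6(a), the truncated rule has loss at most $U(y)+\mathrm{neg}$ under $\rho_t$ as well. Lemma A.3 gives (10).

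For the reverse comparison, let $\zeta$ be the sequence of future observations of action 1. Given $\varphi=M_1\theta$, it is independent of $\theta$ and of the observation sequences of the other actions. For each fixed $\zeta$, the policy $\pi$ defines a rule: make its exploratory plays in order, abort if their total count reaches $H$, and otherwise commit at the horizon. This rule starts with $a$, so its loss under $\nu_y$ is at least $Q(y,a)$.

Apply Lemma A.5(b) to this rule and average over $(\varphi,\zeta)$. The exceptional values of $\varphi$ contribute negligibly, by Lemma A.6(a) and $Q\le C+B_\delta$. Let $\mathcal C$ be the regret of the rule's plays. With expectations under $\rho_t$, we obtain
$$Q(y,a)\le\mathbb E\,\mathcal C+B_\delta\mathbb P(X_n\ge H)+(1+2L^{-i})\,n\,\mathbb E[\chi_\delta\Delta_1;X_n<H]+\mathrm{neg}.$$
The second term is negligible by (9). Also,
$$\mathbb E[(1-\chi_\delta)\mathcal C]\le CH\rho_t(\gamma<\delta_2)=\mathrm{neg}.$$
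On $\{X_n<H\}$, the policy plays action 1 at least $n(1-2/T)$ more times. Therefore
$$Q(y,a)\le(1+3L^{-i})\rho_t(\chi_\delta R)+\mathrm{neg}.$$
Together with (10), the bound on $U$ and the choice of $i$, this proves the claim. ∎

#### Step 4: Expected waste

For a vector $N$ of exploratory counts, define the remaining price of information and the *waste* by
$$\Phi(N)=\inf\{\langle\alpha,\Delta^*\rangle:\alpha\ge0,\ I(N+\alpha)\ge L\},\qquad W(N)=\langle N,\Delta^*\rangle+\Phi(N)-\Phi(0).$$
Then $\Phi(0)=c(\theta^*)L$. One more play of $a$ reduces $\Phi$ by an amount in $[0,\Delta_a^*]$. Hence $W$ is nonnegative and nondecreasing, with bounded increments.

Parameters with $\gamma<0$ are bounded away from $\theta^*$. By (2), adding $x$ to every coordinate of $N$ increases $I(N)$ by at least $cx$. In particular,
$$\Phi(N)\le C(L-I(N))^+.\tag{11}$$

Set
$$r=L^{-1/(4d+12)},\qquad \kappa=\frac1{3q(4d+12)},\qquad \bar N=L^{1+\kappa}.$$
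Thus $r^{-d-3}=L^{1/4}$ and $\bar Nr^{1/q}=L^{1-2\kappa}$.

**Lemma A.8.** *Fix a constant $C'$. Suppose that $y$ has counts $N$ summing to at most $\bar N$, that $|S_a|\le C'\bar Nr$ for $a\ne1$, and that $|\varphi-\varphi^*|\le C'r$. For large $n$,*
$$\rho_{\varphi,y}(\gamma<0)\le e^{-I(N)+L^{1-\kappa}},\qquad \rho_{\varphi,y}(\chi_r\Delta_1)\ge e^{-I(N)-L^{1-\kappa}}.$$

*Proof.* We have $|\ell_y+J_y|\le C\bar Nr$. The function $J_y$ is nonnegative, $C\bar N$-Lipschitz, and zero at $\theta^*$. The normalizing constant on $F_\varphi$ is therefore $\exp(O(\bar Nr))$.

Let $s$ be a large constant times $r^{1/q}$. By transport and Lemma A.4(b), each point of $F_\varphi$ with $\gamma<0$ lies within $Cs$ of a point of $F$ with $\gamma<0$. So it has $J_y\ge I(N)-C\bar Ns$. This proves the first bound, including the case $I=\infty$.

For the second bound, assume $I(N)<\infty$. Take a point within 1 of the infimum defining $I(N)$, apply Lemma A.4(b), and transport the result to $F_\varphi$. On the ball of radius $r$ about the image, $\Delta_1\ge\Gamma\ge r$ and $J_y\le I(N)+C\bar Ns$. Integrate over this ball. ∎

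Define a *screening test* that plays every action $\lceil r^{-3}\rceil$ times and passes if each empirical mean is within $r$ of $m_a(\theta^*)$. By (2), it passes with probability at least $1/2$ when $|\theta-\theta^*|\le cr$. For a suitable $C_1$, it passes with negligible probability when $|\theta-\theta^*|>C_1r$. Let $w(\theta)$ be the passing probability on $\{|\theta-\theta^*|\le C_1r\}$, and zero elsewhere.

At a typical history, define a reference posterior $\bar\rho$ and a reference continuation as follows.

- In the early and final phases, they are $\rho_t$ and $\pi$.
- In the middle phase, $\bar\rho=\nu_y$. The continuation follows $\pi$, simulating observations of action 1 from $\theta^*$, until the history ceases to be typical or reaches length $T'$. It then switches to a rule whose loss is within 1 of $U$.

The middle-phase continuation is a rule. Telescoping the at most $L^b+1$ action gaps bounded in Lemma A.7 shows that
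$$\text{its loss is at most }U(y)+3\le B_{\delta_2}+4.\tag{12}$$

Finally, put $Z_t=\exp(\max\ell_t)$ in the early phase and $Z_t=\exp(\max\ell_y)$ afterwards. Then
$$\bar\rho(w)\ge cr^d/Z_t.\tag{13}$$
In the early phase this is Lemma A.2(b). In the middle phase the same proof applies on $F$. In the final phase it follows from the bound on $F$ and Lemmas A.5(a) and A.6(a).

**Lemma A.9.** *At a typical history of length $t<n$ with exploratory counts $N$, draw $\theta$ from $w\bar\rho/\bar\rho(w)$ and run the reference continuation. Its final exploratory counts $N'$ satisfy*
$$\mathbb E^w[W(N')]-W(N)\le CL+CL^{1/4}Z_t.$$
*If $X_t\le\bar N/2$, the term $CL$ can be replaced by $CL^{1-\kappa}$.*

*Proof.* Let $\bar R(\theta)$ be the expected regret of the continuation's exploratory plays. Any bounded-length trial that never aborts satisfies
$$\bar\rho(\chi_{\delta_0}\omega\bar R)\le\mathrm{cost}_{\bar\rho}+\mathrm{err}_{\bar\rho}+3.\tag{14}$$
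In the early and final phases this follows from Lemma A.3. In the middle phase, run the trial with action 1 simulated and, on resume, run the reference continuation without the trial's data. This combined rule has loss at least $U(y)$. Comparing with (12) gives (14).

We use trials that begin with the screening test and resume if it fails. After a pass, they run a second stage with $\alpha_a$ plays of each $a\ne1$, and then commit or resume. We shall choose second stages with these properties:

1. They make at most $CL^3$ plays.
2. They commit with probability $1-\mathrm{neg}$ on the support of $w$.
3. The resulting trial has $\mathrm{err}_{\bar\rho}\le C$.

On the support of $w$, we have $\chi_{\delta_0}=1$, $\Delta_1=0$ and $\Delta_a=\Delta_a^*+O(r)$. Outside that support, the second stage contributes negligibly to the cost. The screening test costs at most $Cr^{-3}$. Dividing (14) by $\bar\rho(w)$ and using (13) therefore gives
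$$\mathbb E^w\langle N'-N,\Delta^*\rangle\le(1+Cr)\langle\alpha,\Delta^*\rangle+CL^{1/4}Z_t.\tag{15}$$

For the first claim, use a $\delta_0$-survey and commit if $\gamma(\hat\theta)\ge\delta_0/2$. Properties 1–3 hold with $\alpha_a\le CL$. Since $\Phi$ is nonincreasing, (15) proves the claim.

*An efficient second stage.* Suppose now that $X_t\le\bar N/2$. Add $O(L^{1-\kappa})$ to each coordinate of a near-minimizer for $\Phi(N)$, and round up. This gives integers $\alpha_a\in[L^{1-\kappa},CL]$ with
$$I(N+\alpha)\ge L+L^{1-\kappa},\qquad\langle\alpha,\Delta^*\rangle\le\Phi(N)+CL^{1-\kappa}.$$
The second stage makes these plays and $\lceil L^3\rceil$ plays of action 1. It commits if all its empirical means are within $C_2r$ of their values under $\theta^*$. For large $C_2$, properties 1 and 2 hold.

If $|M_1\theta-\varphi^*|>C_3r$ with $C_3$ large, it commits with probability at most $n^{-2}$. Otherwise, condition on $M_1\theta$ and on the second-stage data, regarded as drawn whatever the screening result. Whenever these data permit commitment, Lemma A.8 bounds the probability of $\gamma<0$ by $1/n$. Thus property 3 holds, and (15) gives
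$$\mathbb E^w\langle N'-N,\Delta^*\rangle\le\Phi(N)+CL^{1-\kappa}+CL^{1/4}Z_t.\tag{16}$$

*The continuation collects enough information.* By the definition of $W$, it remains to prove
$$\mathbb E^w\Phi(N')\le CL^{1-\kappa}+CL^{1/4}Z_t.\tag{17}$$
For a typical history with $t\ge T'$ and $X_t\le\bar N$, Lemmas A.6(b) and A.8 give $I(N)\ge L-2L^{1-\kappa}$. By (11), such a history satisfies
$$\Phi(N)\le CL^{1-\kappa}.\tag{18}$$
This proves (17) in the final phase.

In the other two phases, let $y'$ be the final exploratory data, let $|N'|$ be their total count, and let $\varphi=M_1\theta$. Define
$$E=\{|N'|\le\bar N,\ \ n\rho_{\varphi,y'}(\chi_r\Delta_1)>e^u\}.$$
We claim that $E$ has probability at most $C/L^2$ under the unweighted law $\bar\rho$.

In the early phase, $|N'|\le\bar N$ forces at least $n/2$ further plays of action 1. Condition on the final history and $\varphi$, and use $\rho_t(\chi_rR)\le B_r+1$. Markov's inequality bounds the probability by $2(B_r+1)e^{-u}$.

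In the middle phase, the continuation either commits or aborts. By (12), the probability is at most $(B_{\delta_2}+4)(e^{-u}+1/B_\delta)$. Since $\delta\le\delta_2/L$, the claim follows.

As $w\le1$, inequality (13) now gives $\mathbb P^w(E)\le CL^{-7/4}Z_t$. By (16) and Markov's inequality,
$$\mathbb P^w(|N'|>\bar N)\le C(L+L^{1/4}Z_t)/\bar N.$$
Under the weighted law, $|\theta-\theta^*|\le C_1r$. Doob's inequality thus gives $|S_a|\le C\bar Nr$ for all $a\ne1$ throughout the first $\bar N$ exploratory plays, except with negligible probability.

Outside these three exceptional events, Lemma A.8 gives $I(N')\ge L-u-L^{1-\kappa}$, and hence $\Phi(N')\le CL^{1-\kappa}$. Since $\Phi\le CL$ always, (17) follows. ∎

#### Step 5: Change of measure

For each phase, define a reference law for the whole run of $\pi$. In the early and final phases, draw $\theta$ from the normalization of $w\Pi$. In the middle phase, draw it from the normalization of $w\nu_\emptyset$. Within the corresponding phase, the posterior under this law is $w\bar\rho/\bar\rho(w)$.

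Let $\mathcal L_t$ be $\int we^{\ell_t}d\Pi$ or $\int we^{\ell_t}d\nu_\emptyset$, respectively, and let $d_1$ be the rank of $M_1$. On typical histories, (2) and (5) give
$$\int we^{\ell_t}d\Pi=(1+N_1)^{-d_1/2}e^{O(u)},\qquad \int we^{\ell_t}d\nu_\emptyset=e^{O(u)}.\tag{19}$$
For the first upper bound, integrate $e^{Cu-cN_1|M_1(\theta-\theta^*)|^2}$. For the first lower bound, restrict to
$$|\theta-\theta^*|\le L^{-b},\qquad |M_1(\theta-\theta^*)|\le L^{-b}(1+N_1)^{-1/2},$$
where $w\ge1/2$ and $J\le C$. The second estimate follows in the same way, since action 1 contributes nothing to $\ell_t$ on $F$.

Within the early or final phase, $1+N_1$ grows by a factor at most $3T$ along typical histories. Let $t_0$ be the start of any phase. By (19), on typical histories the likelihood ratio of $\mathbb P_*$ to the reference law, conditional on the history at $t_0$, satisfies
$$\mathcal L_{t_0}/\mathcal L_t\le e^{Cu^2}\tag{20}$$
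up to the end of that phase.

Fix $z\ge1$, and write $W_t$ for the waste at time $t$. Starting from $t_0$, stop at the first time $\sigma$ at which the phase ends, the history is not typical, or $Z_t>z$. The reference continuation agrees with $\pi$ until $\sigma$, and $W$ is nondecreasing. Lemmas A.9 and A.1 therefore show that
$$W_\sigma-W_{t_0}\le Cu^3(L+L^{1/4}z)\tag{21}$$
fails with conditional reference probability at most $2^{-u^3}$. If we also stop when $X_t>\bar N/2$, the same holds for
$$W_\sigma-W_{t_0}\le Cu^3(L^{1-\kappa}+L^{1/4}z).\tag{22}$$
By (20), the $\mathbb P_*$-probability of either failure, with the history at $\sigma$ typical, is at most $e^{Cu^2}2^{-u^3}$. This is negligible.

Let $Z$ be the maximum of $Z_t$ over typical prefixes. By (5) and Lemma A.2(a),
$$Z\le e^{Cu},\qquad \mathbb P_*(Z>z)\le u^C/z,\qquad \mathbb E_*Z\le u^C.\tag{23}$$
Here we use that all counts are at most $T$ in the early phase, and that the exploratory counts are always at most $L^b$.

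Let $\mathcal G$ be the event that the whole history is typical and that, in all three phases, (21) holds for every dyadic $z\le2e^{Cu}$ and (22) holds for $z=L^{1/4}$. By (4), (7) and the preceding bounds, $\mathcal G^c\cap\{X_n\le L^b\}$ has negligible probability. Theorem 3.1 then gives
$$\mathbb E_*[X_n;\mathcal G^c]\le2,\qquad \mathbb P_*(\mathcal G^c)\le2L^{-2}.\tag{24}$$

On $\mathcal G$, inequality (21) gives $W_n\le Cu^3(L+L^{1/4}Z)$. Suppose in addition that $Z\le L^{1/4}$. Then (22) bounds the waste by $Cu^3L^{1-\kappa}$ up to and including the first time at which $X_t>\bar N/2$. Since $\langle N,\Delta^*\rangle\le\Phi(0)+W\le CL$ up to that time, no such time exists. Hence $W_n\le Cu^3L^{1-\kappa}$ in this case.

Combining these bounds with (23), (24) and $W_n\le CX_n$ yields
$$\mathbb E_*W_n\le u^CL^{1-\kappa}.$$
Therefore
$$R_n(\theta^*)=\mathbb E_*\langle N,\Delta^*\rangle\le\Phi(0)+\mathbb E_*W_n\le c(\theta^*)L+O(L^{1-\kappa/2}).$$

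For the lower bound, work on $\mathcal G$. If $X_n\le\bar N$, then (18) and $W_n\ge0$ give $\langle N,\Delta^*\rangle\ge c(\theta^*)L-CL^{1-\kappa}$. If $X_n>\bar N$, the same inequality is immediate. With (24), this proves the regret formula for $\varepsilon=\kappa/2$.

Finally, Markov's inequality gives $\mathbb P_*(X_n>\bar N)\to0$. Thus both $W_n/L$ and $\Phi(N)/L$ tend to zero in probability. Since all $\Delta_a^*$ with $a\ne1$ are positive, $N/L$ is within $o(1)$ of a feasible point of (1) with cost $c(\theta^*)+o(1)$, in probability. The feasible set is closed and its cost sublevel sets are compact. This proves the statement about allocations. ∎

### A.4 Proof of Proposition 4.1

Take $M_a$ to be the projection onto $x_a$, and $f_a(\theta)=\eta_a(\theta)=\langle x_a,\theta\rangle$. The link $g$ is the identity or the logistic function. Assumptions (A1)–(A3) follow from compactness of $\Theta$.

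We use the following criterion for (R2). Suppose that a polynomial $h$ has, at each of its zeros $\theta\in F$, some $\theta'\in F$ with
$$\langle\nabla h(\theta),\theta'-\theta\rangle>0.\tag{25}$$
By compactness, there is $c_0>0$ such that the maximum of this expression over $\theta'\in F$ is at least $c_0$ whenever $|h(\theta)|\le c_0$. Moving toward a maximizer shows that, for some $c>0$ and all small $s$, each point of $F$ with $h\ge-cs$ lies within $s$ of a point of $F$ with $h\ge cs$. Hence (R2) holds if every $h=f_a-f_1$ with $a\ne1$ satisfies (25).

In the linear case, (25) holds whenever $\max_F(f_a-f_1)\ne0$. As a function of $\langle x_1,\theta^*\rangle$, this maximum is concave and somewhere positive, so it has at most two zeros. Condition (R1) holds whenever the means at $\theta^*$ are distinct. Taking the union over the possible optimal actions, the exceptions lie in finitely many hyperplanes. ∎

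### A.5 Proof of Proposition 4.2

Drop one coordinate from each transition vector, so that $\Theta$ has nonempty interior. Let $Y$ be the indicator vector of the episode's sequence of states and rewards. Its log-probability is a sum of logarithms of affine functions bounded away from zero, which gives (A1).

Let $M_a$ project onto the parameters of the pairs that strategy $a$ uses with positive probability. These parameters are conditional probabilities whose conditioning events have probabilities bounded below. They are therefore Lipschitz functions of $m_a(\theta)$, which gives (A2). The means are polynomials, which gives (A3).

*Condition (R1).* Take a shortest partial trajectory after which two strategies choose different controls. Evaluate their mean polynomials at a degenerate parameter that makes this trajectory certain. Give reward one to the first strategy's next state–control pair, and zero to all other pairs in that and later layers. The two means differ by one. Distinct strategies thus have distinct mean polynomials. At almost every $\theta^*$ all means are distinct, so (R1) holds and the optimal strategy is unique, hence Markov.

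*Condition (R2).* For distinct Markov strategies $a,a'$, consider
$$\max\{\mu_a(\theta'):\theta'\in\Theta,\ M_{a'}\theta'=M_{a'}\theta\}-\mu_{a'}(\theta).$$
If the strategies differ at state $s$, this is strictly decreasing in the reward mean of $(s,a'(s))$. By Fubini's theorem, its zero set is null. So at almost every $\theta^*$, every Markov $a\ne1$ has $\max_F\mu_a\ne\mu_1(\theta^*)$.

Suppose that $\theta\in F$ has $\mu_a(\theta)=\mu_1(\theta)$. Since $\mu_1$ is constant on $F$, some $\theta'\in F$ has $\mu_a(\theta')>\mu_a(\theta)$. Let $d_\theta(s)>0$ be the probability that $a$ visits $s$. Let $e_s$ be the change, from $\theta$ to $\theta'$, in the expected reward plus next-state value at $(s,a(s))$, with the value function of $a$ held at $\theta$. Telescoping over layers gives
$$\mu_a(\theta')-\mu_a(\theta)=\sum_sd_{\theta'}(s)e_s.$$
Thus some $e_s$ is positive. Move only the parameters of $(s,a(s))$ toward those of $\theta'$. This stays in $F$, and the derivative of $\mu_a$ in this direction is $d_\theta(s)e_s>0$. Criterion (25) therefore gives (R2) for the margin $\gamma^{\mathrm M}$ defined using only Markov rivals.

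It remains to compare the two margins. If $\gamma<0$, an optimal Markov strategy gives $\gamma^{\mathrm M}=\gamma$. Otherwise strategy 1 is optimal. Let $\lambda\ge0$ be the smallest Bellman action gap among the pairs that it does not use. Deviating at a single state gives $\gamma^{\mathrm M}\le\lambda$. Every other strategy deviates with probability bounded below, so $\gamma\ge c\lambda$. In all cases,
$$\gamma\le\gamma^{\mathrm M}\le C\max\{\gamma,0\},$$
and (R2) for $\gamma$ follows. ∎
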